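# The Cost of a Repeated Factor: Tight Bounds for Normalizing Products and Powers of Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohsaka and Matsuoka normalize a product of $p$ determinantal point processes (DPPs) of treewidth $w$ in $w^{O(pw)}n^{O(1)}$ time, whether or not the factors are equal. We ask how much a *repeated* factor costs, and we determine the answer up to a constant in the exponent. For positive integers $p_1,\dots,p_m$, let

$$\Lambda=\prod_{i=1}^m\Bigl(1+\frac{p_i}{w}\Bigr)^{w^2},$$

and let $|\mathcal I|$ be the input size. We prove the following.

- The sum $\sum_S\prod_i\det(A^i_{S,S})^{p_i}$ can be computed exactly in $\Lambda^{O(1)}|\mathcal I|^{O(1)}$ time. At fixed width, the time is therefore polynomial in each exponent. The algorithm works for a rank-based width that covers both treewidth and rank.
- Under the Exponential Time Hypothesis (ETH), no algorithm runs in $\Lambda^{o(1)}|\mathcal I|^{O(1)}$ time, even on positive definite matrices. This holds for every fixed exponent vector with $\sum_ip_i\ge2$, and along every regular, polynomially bounded growth of the exponents with $w$.

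For a single matrix and a fractional exponent $p>1$, we give a randomized approximation scheme with the same dependence on $p$ and $w$. We also show that approximation does not remove the exponent $w^2$, either for normalization or for maximum a posteriori inference.

## 1 Introduction

A DPP with an $n\times n$ kernel $A$ selects $S\subseteq[n]$ with probability proportional to $\det(A_{S,S})$. Ohsaka and Matsuoka [OM21] study *product DPPs* ($\Pi$-DPPs), which multiply the principal minors of several kernels. When the kernels coincide, one obtains an *exponentiated DPP* (E-DPP). Collecting equal factors, we write the normalizing constant as

$$\mathcal Z^{\mathbf p}(A^1,\dots,A^m)\triangleq\sum_{S\subseteq[n]}\prod_{i\in[m]}\det(A^i_{S,S})^{p_i},\qquad \mathbf p=(p_1,\dots,p_m).$$

Superscripts on matrices are indices. We write $|\mathbf p|=\sum_ip_i$, and $\mathcal Z^p(A)$ when $m=1$.

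The main algorithm of [OM21] takes $w^{O(|\mathbf p|w)}n^{O(1)}$ time, where $w$ is the treewidth of the union of the nonzero patterns. It charges as much for another copy of an old kernel as for a new kernel. Yet both applications in that paper, fractional exponents and maximum a posteriori (MAP) inference, run it on copies of a *single* kernel. The second uses about $2\sqrt n$ copies. This suggests the following question.

> *Is a repeated factor cheaper than a new one, and if so, by how much?*

### 1.1 Our Contributions

The answer is given by the quantity

$$\Lambda(w,\mathbf p)\triangleq\prod_{i\in[m]}(1+p_i/w)^{w^2}.$$

The $j$-th copy of a kernel multiplies $\Lambda$ by $2^{\Theta(w^2/(w+j))}$. So the first $w$ copies cost as much as new kernels, and the price falls harmonically after that. For example, $w^2$ arbitrary factors cost $2^{\Theta(w^3)}$, whereas $w^2$ equal factors cost $2^{\Theta(w^2\log w)}$.

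| Factors | Algorithm of [OM21] | This paper (tight under ETH) |
|---|---|---|
| $m\ge2$ arbitrary kernels | $w^{O(mw)}$ | $2^{\Theta(mw)}$ |
| $p$ copies, $2\le p\le w$ | $w^{O(pw)}$ | $2^{\Theta(pw)}$ |
| $p$ copies, $p>w$ | $w^{O(pw)}$ | $(1+p/w)^{\Theta(w^2)}$ |

*Table 1: Cost of exact normalization, omitting factors polynomial in the input size.*

Below, ✓ marks an algorithm and ✗ marks a lower bound.

**Contribution 1: Fixed-parameter tractability (Section 3).** ✓ We compute $\mathcal Z^{\mathbf p}$ in $\Lambda^{O(1)}|\mathcal I|^{O(1)}$ time (Theorem 3.1). The algorithm needs only a recursive partition of $[n]$ across which the kernels have low rank. In particular, it is single-exponential in the treewidth and in the rank, and it applies to some dense matrices of full rank. This addresses Questions Q2 and Q3 of [OM21].

**Contribution 2: A matching lower bound (Section 4).** ✗ Our main result is that $\Lambda^{\Omega(1)}$ is necessary under ETH (Theorem 4.1). We show that a separator of size $O(w)$ can transmit any one of $\Lambda^{\Omega(1)}$ labels. Writing a label requires selecting many items together or not at all. We build a gadget that does this by cancellation whenever $|\mathbf p|\ge2$. The one excluded case, $\mathcal Z^1(A)=\det(A+I)$, is easy at every width.

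**Contribution 3: Fractional exponents (Section 5).** ✓ For rational $p\ge1$, we estimate $\mathcal Z^p$ within a factor $1\pm\epsilon$, and sample approximately from the E-DPP, in randomized $(\Lambda|\mathcal I|/\epsilon)^{O(1)}$ time (Theorem 5.1). The deterministic algorithm of [OM21] achieves the factor $2^{n/(2p-1)}$.

**Contribution 4: Limits of approximation (Section 6).** ✗ At fixed width, even a 2-approximation to $\mathcal Z^p$ needs $(p|\mathcal I|)^{\Omega(w^2)}$ time under ETH. Likewise, a $2^{\sqrt n}$-approximation to MAP inference needs $|\mathcal I|^{\Omega(w^2)}$ time (Theorem 6.1). ✓ Theorem 3.1 matches both bounds.

### 1.2 Related Work

Exact normalization with two factors is #P-hard [Gur05, Gil14]. Chen and Liu [CL26, Corollary C.13] give a fully polynomial randomized approximation scheme for two positive semi-definite factors. Three factors, and large exponents, are hard to approximate in general [OM21, Ohs21].

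Barvinok [Bar95] expresses sums of products of maximal minors as hyperdeterminants and obtains algorithms for small rank. Section 4 uses this identity in exterior-algebra form; see also [NRR24]. Cifuentes and Parrilo [CP16] compute hyperdeterminants in time single-exponential in the treewidth of an associated graph. We know of no earlier work that determines the joint dependence on width and multiplicity.

Several of our tools are borrowed. Shrinking dynamic programming tables by Gaussian elimination is the rank-based approach of [BCKN15]. Converting a rank bound into a counting lower bound follows [CLN18], and inverting a matrix along an edge is a holographic transformation [Val08]. Section 5 uses sensitivity sampling [LS10], the peeling argument of [VX12], and barycentric spanners [AK08]. It is close in spirit to [BCFM26], which sparsifies tables by Lewis weights to estimate total variation distance.

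Size-constrained MAP inference is solvable in polynomial time on tridiagonal kernels [AL21] and is NP-hard on stars [Ohs22]. The reduction in Section 6 is a matrix-valued relative of the subset-sum reduction in [Ohs22]. For a different objective, Mahalanabis and Štefankovič [MŠ12] give a bounded-treewidth approximation scheme whose running time depends on the condition number. Approximating a maximum by a high moment is standard [Bar02], and [OM21] applies it to DPPs.

## 2 Preliminaries

**Notation.** Inputs are rational, $|\mathcal I|$ is their bit length, and running times count bit operations. Logarithms are to base 2, and $\bar X=[n]\setminus X$. A P$_0$-matrix is one whose principal minors are all nonnegative. The empty minor equals 1. Width bounds are integers that are at least 1.

We use the following elementary bounds:

$$\Lambda(w,p)\le e^{pw},\qquad \Lambda(w,p)\ge2^{pw}\ \text{ if }p\le w,\qquad \Lambda(w,\mathbf p)\ge\max\{2^w,|\mathbf p|\},\tag{1}$$

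$$\Lambda(w,\mathbf p)\le\Lambda(b,\mathbf p)^{(w/b)^2}\quad\text{if }b\le w.\tag{2}$$

**Widths.** The treewidth of $A^1,\dots,A^m$ is that of the graph joining $u\ne v$ whenever some $A^i_{u,v}$ or $A^i_{v,u}$ is nonzero. Our algorithms use a matrix analogue of rank-width.

**Definition 2.1.** A *layout* is a rooted binary tree with leaf set $[n]$. We identify each node with the set $X$ of leaves below it. The layout has *width at most $k$* if $A^i_{X,\bar X}$ and $A^i_{\bar X,X}$ have rank at most $k$ for every node $X$ and every $i$.

**Observation 2.2.** *For matrices of treewidth at most $w$, a layout of width $O(w)$ can be found in $2^{O(w)}|\mathcal I|^{O(1)}$ time.*

*Proof.* Find a tree decomposition of width at most $5w+4$ [BDD+16], and make it nice, with an empty root bag. For each of its nodes, let $X$ be the set of vertices forgotten at or below that node. The nonempty such sets, together with the singletons, form a layout. All neighbors of $X$ in $\bar X$ lie in the node's bag, so both ranks are at most $5w+5$. ∎

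If every kernel is a diagonal matrix plus a matrix of rank at most $k$, then every layout has width at most $k$. Inverting a kernel preserves the ranks in Definition 2.1, so inverses of banded matrices are covered as well.

**Hypothesis.** We use two standard consequences of ETH.

- **(E1)** For every $c$, there is an $\ell\ge4$ such that $\ell$-cliques in $N$-vertex graphs cannot be detected in $O(N^c)$ time [CHKX06].
- **(E2)** There are constants $\delta>0$ and $\kappa$ such that satisfiability cannot be decided in $O(2^{\delta M})$ time for formulas with $M$ clauses, three literals per clause (repetition allowed), and at most $\kappa$ occurrences of each variable [IPZ01].

## 3 Fixed-Parameter Tractability

**Theorem 3.1.** *Given $A^1,\dots,A^m\in\mathbb Q^{n\times n}$, positive integers $p_1,\dots,p_m$, and a layout of width at most $k$, we can compute $\mathcal Z^{\mathbf p}$ in $\Lambda(k,\mathbf p)^{O(1)}|\mathcal I|^{O(1)}$ time. The same holds if the sum is restricted by prescribing $|S|$, or by forcing and forbidding items.*

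By Observation 2.2, (1) and (2), the time for treewidth $w$ is $\Lambda(w,\mathbf p)^{O(1)}|\mathcal I|^{O(1)}$, and no layout needs to be supplied.

The proof rests on the fact that one side of a cut affects the other only through a $k\times k$ matrix. Raising a determinant to a power increases its degree in this matrix but adds no variables.

**Lemma 3.2.** *Let $X$ be a node of a layout of width at most $k$ for $A$, and let $p$ be a positive integer. There is a map $\phi:2^X\to\mathbb Q^D$ with $D\le\Lambda(k,p)^3$, which can be evaluated in $(\Lambda(k,p)|\mathcal I|)^{O(1)}$ time, with the following property. For every $T\subseteq\bar X$, some $y_T\in\mathbb R^D$ satisfies*

$$\det(A_{S\cup T,S\cup T})^p=\langle\phi(S),y_T\rangle\qquad\text{for all }S\subseteq X.$$

*Proof.* Factor $A_{X,\bar X}=UP$ and $A_{\bar X,X}=QV$ with inner dimension $k$. A subscript $S$ or $T$ restricts the index that ranges over items. For a $k\times k$ matrix $Y$ of variables, put

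$$f_S(Y)\triangleq\det(A_{S,S}+U_SYV_S)=\det\begin{pmatrix}A_{S,S}&U_S&0\\0&-I&Y\\V_S&0&-I\end{pmatrix}.$$

Expanding in the block $Y$ writes $f_S$ as a linear combination of the minors of $Y$, of which there are at most $4^k$. Each coefficient is a signed minor of the block matrix at $Y=0$. Let $u(S)$ be the vector of these coefficients. We define $\phi$ by cases.

- **Case $p<k$.** Let $\phi(S)=u(S)^{\otimes p}$. Then $D\le4^{kp}\le\Lambda(k,p)^2$ by (1).
- **Case $p\ge k$.** Let $\phi(S)$ list the coefficients of $f_S^p$, a polynomial of degree at most $kp$ in $k^2$ variables. Then
$$D=\binom{kp+k^2}{k^2}\le\bigl(e(1+p/k)\bigr)^{k^2}\le\Lambda(k,p)^3.$$

In both cases $\phi(S)$ can be computed in the stated time. Moreover, for each real matrix $Y$, the value $f_S(Y)^p$ is a linear function of $\phi(S)$.

Fix $T$. For all small $t>0$, the matrix $B_t=A_{T,T}+tI$ is invertible, and taking a Schur complement gives

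$$\det\begin{pmatrix}A_{S,S}&A_{S,T}\\A_{T,S}&B_t\end{pmatrix}^p=\det(B_t)^p\,f_S(-P_TB_t^{-1}Q_T)^p.$$

As a function of $S$, this lies in the space $\{S\mapsto\langle\phi(S),y\rangle:y\in\mathbb R^D\}$. That space is finite-dimensional and hence closed, so we may let $t\to0$. ∎

*Proof of Theorem 3.1.* Let $g(S)=\prod_i\det(A^i_{S,S})^{p_i}$, multiplied by the indicator of the size constraint if there is one. At a node $X$, let $\phi_i$ be the map of Lemma 3.2 for $A^i$ and $p_i$, and put

$$\psi(S)=e_{|S|}\otimes\phi_1(S)\otimes\dots\otimes\phi_m(S),$$

where $e_0,\dots,e_n$ are unit vectors. This vector has dimension $D'\le(n+1)\Lambda(k,\mathbf p)^3$. For each $T\subseteq\bar X$, the value $g(S\cup T)$ is linear in $\psi(S)$.

Call $S\subseteq X$ *allowed* if it respects the forced and forbidden items in $X$. A *table* for $X$ is a function $c:2^X\to\mathbb Q$ such that

$$\sum_{S\subseteq X}c(S)g(S\cup T)=\sum_{S\subseteq X\text{ allowed}}g(S\cup T)\qquad\text{for all }T\subseteq\bar X.\tag{3}$$

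We store only its nonzero values. At a leaf, we use the indicator of the allowed sets. At a node with children $X_1,X_2$, we perform two steps.

1. **Merge.** Set $c(S_1\cup S_2)=c_1(S_1)c_2(S_2)$. Applying (3) to $X_1$ and then to $X_2$ shows that $c$ is a table.
2. **Compress.** Choose a subfamily $\mathcal B$ of the support of $c$ whose vectors $\psi(B)$ form a basis for the span of all the vectors $\psi(S)$ in the support. Write $\psi(S)=\sum_{B\in\mathcal B}\mu_{S,B}\psi(B)$, and replace $c$ by $c'(B)=\sum_Sc(S)\mu_{S,B}$. This preserves $\sum_Sc(S)\psi(S)$, and hence (3).

At the root, we output $\sum_Sc(S)g(S)$.

No support has more than $D'^2$ members. The coefficients $\mu_{S,B}$ are determined by the vectors $\psi(S)$ alone. By Cramer's rule, they can be written over a common denominator using $(D'|\mathcal I|)^{O(1)}$ bits each. If we keep each table over a common denominator, the bit length at a node exceeds the sum of the bit lengths at its children by at most such an amount. There are $n-1$ internal nodes, so the time bound follows. ∎

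## 4 A Matching Lower Bound

We want a lower bound for each growth rate of the exponents separately. A *schedule* assigns to each $w$ a vector $\mathbf p(w)$ of positive integers, of any length, such that:

- $|\mathbf p(w)|\ge2$;
- $\mathbf p(w)$ can be written in unary in $w^{O(1)}$ time;
- $\lambda(w)\triangleq\log\Lambda(w,\mathbf p(w))$ satisfies $\lambda(w+1)=O(\lambda(w))$.

Examples are any constant vector other than $(1)$, the single exponents $\lceil2\sqrt w\rceil$ and $2w^5$, and the all-ones vector of length $2w^2$.

**Theorem 4.1.** *Assume ETH. For every schedule and every constant $c$, there is $\gamma>0$ such that the following is impossible: given $w$ and positive definite rational matrices of treewidth at most $w$, compute $\mathcal Z^{\mathbf p(w)}$ in $O\bigl(\Lambda(w,\mathbf p(w))^\gamma|\mathcal I|^c\bigr)$ time.*

The proof passes through an intermediate problem, which allows signed weights and selects vectors in groups. Fix $\mathbf p$, and let $q=2|\mathbf p|\ge4$.

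**Definition 4.2.** A *row* over a finite coordinate set $H$ is a tuple $v=(v^1,\dots,v^m)$ of vectors in $\mathbb Q^H$. A coordinate $z\in H$ also denotes the row whose components all equal the unit vector at $z$. For $h=|H|$ rows, put

$$\Delta(v_1,\dots,v_h)=\prod_{i\in[m]}\det(v_1^i,\dots,v_h^i)^{2p_i},$$

and put $\Delta=0$ for lists of any other length. A *system* consists of lists of rows $G_1,\dots,G_M$, called *groups*, with rational weights $c_1,\dots,c_M$. Its *value* is

$$\Phi=\sum_{J\subseteq[M]}\Bigl(\prod_{j\in J}c_j\Bigr)\,\Delta(\text{all rows of the groups }G_j,\ j\in J).$$

A system is *simple* if every group has one row. Its *width* is then the treewidth of the graph on $H$ in which the support of each row, taken over all components, is a clique.

Since the exponents are even, $\Delta$ does not depend on the order of the rows.

### 4.1 From Simple Systems to Positive Definite Kernels

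**Lemma 4.3.** *The value of a simple system of width at most $w-1$ can be computed in time polynomial in $q$ and the size of the system, given an oracle for $\mathcal Z^{\mathbf p}$ on positive definite matrices of treewidth at most $w$.*

*Proof.* Multiplying all weights by an integer multiplies $\Phi$ by its $h$-th power, so we may assume that the weights are integers. Since $\Delta$ vanishes on repeated rows, a row may be replaced by copies whose weights sum to its weight. Using binary expansions, we may therefore assume that row $v_r$ has weight $(-1)^{\sigma_r}2^{j_r}$ with $\sigma_r\in\{0,1\}$.

Introduce variables $x,y,z,t$. Let $V^i$ be the matrix whose $r$-th row is $y^{\sigma_r}z^{j_r}v^i_r$, and put

$$B^i=tI+x\begin{pmatrix}0&V^i\\(V^i)^\top&0\end{pmatrix}.$$

These matrices have treewidth at most $w$. Indeed, the support of each row lies in a bag of a decomposition of the system, and we attach to that bag a copy of it extended by the row.

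At $t=0$, consider the principal minor of $B^i$ on a set $J$ of rows and a set $C$ of coordinates. It vanishes unless $|J|=|C|$, in which case it equals $(-x^2)^{|J|}\det(V^i_{J,C})^2$. Hence the coefficient of $t^0x^{qh}$ in $\mathcal Z^{\mathbf p}(B^1,\dots,B^m)$ is

$$(-1)^{h|\mathbf p|}\sum_J\Bigl(\prod_{r\in J}(y^q)^{\sigma_r}(z^q)^{j_r}\Bigr)\Delta(v_r:r\in J).$$

Substituting $y^q=-1$ and $z^q=2$ gives $(-1)^{h|\mathbf p|}\Phi$.

The polynomial $\mathcal Z^{\mathbf p}(B^1,\dots,B^m)$ has four variables, and its degree is at most some polynomially bounded $d$. We interpolate it from the grid $x,y,z\in\{0,\dots,d\}$ and $t\in\{t_0,\dots,t_0+d\}$. A value $t_0$ of polynomial bit length makes every queried matrix strictly diagonally dominant, and hence positive definite. ∎

### 4.2 Selecting a Group All at Once

**Lemma 4.4.** *A system over $H$ whose groups each have $d\ge2$ rows can be converted into a simple system with the same value and width at most $|H|+2$. The time is polynomial in $q$ and the size of the system.*

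*Proof.* For each group, we add $d$ new coordinates of its own. Let $E$ be the exterior algebra on all old and new coordinates. We work in $E^{\otimes q}$ with factorwise multiplication, and we call its tensor factors *slots*. Assign $2p_i$ slots to each index $i$.

For rows $v_1,\dots,v_q$, the tensor $v_1\otimes\dots\otimes v_q$ has in slot $s$ the component of $v_s$ assigned to that slot. Such tensors commute with each other, because $q$ is even. Write $[v]=v\otimes\dots\otimes v$, and note that $[v]^2=0$.

For $h$ rows over $H$, we have $[v_1]\cdots[v_h]=\Delta(v_1,\dots,v_h)\prod_{z\in H}[z]$. Thus

$$\Phi=\text{the coefficient of }\prod_{z\in H}[z]\text{ in }\prod_j\Bigl(1+c_j\prod_{v\in G_j}[v]\Bigr).\tag{4}$$

For a simple system, the last product equals $\exp(\sum_rc_r[v_r])$.

*The gadget.* Consider a group $a_1,\dots,a_d$ of weight $c$, with new coordinates $z_1,\dots,z_d$ indexed modulo $d$. In the polynomial

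$$[z_j+x\,a_j+y\,z_{j+1}],\tag{5}$$

let $\alpha_j$, $\beta_j$ and $\zeta_j=[z_j]$ be the coefficients of $x^{q-1}y^0$, $x^1y^1$ and $x^0y^0$, respectively. Put

$$\Gamma=-\frac{c}{q(q-1)^d}\,\alpha_1+\sum_{j=2}^d\alpha_j+\sum_{j=1}^d(\beta_j+\zeta_j).$$

**Claim.** *The part of $\exp(\Gamma)$ that has total degree $q$ in each $z_j$ is $\bigl(1+c\prod_j[a_j]\bigr)\prod_j[z_j]$.*

*Proof of the claim.* A product $\prod_j\alpha_j^{r_j}\beta_j^{s_j}\zeta_j^{t_j}$ contributes only if

$$r_j+(q-2)s_j+s_{j-1}+qt_j=q\qquad\text{for all }j.\tag{6}$$

Since $q\ge4$, this gives $s_j\le2$. We also need $r_j\le1$, because otherwise $a_j$ occurs more than $q$ times, and hence twice in some slot. There are two cases.

- **Some $s_j$ is zero.** Then $r_j+s_{j-1}$ is at most 3 and is a multiple of $q$. So $r_j=s_{j-1}=0$ and $t_j=1$. Continuing around the cycle, we find that the product is $\prod_j[z_j]$.
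- **Every $s_j$ is positive.** Since $2(q-2)+1>q$, every $s_j$ equals 1. Then (6) gives $r_j=1$ and $t_j=0$, and the product is $\prod_j\alpha_j\beta_j$.

It remains to evaluate the second product. A term of $\alpha_j$ has $z_j$ in one slot $u_j$ and $a_j$ elsewhere. A term of $\beta_j$ has $a_j$ in one slot, $z_{j+1}$ in another slot $o_j$, and $z_j$ elsewhere.

To avoid repeating $a_j$ in a slot, $\beta_j$ must put it in slot $u_j$. Then $\alpha_j\beta_j$ has $z_j$ in every slot except $o_j$. To avoid repeating $z_j$, we need $o_{j-1}=o_j$. So all the $o_j$ equal one slot $o$, while each $u_j\ne o$ is free. This leaves $q(q-1)^d$ terms.

Each of these terms differs from $\prod_j[a_j][z_j]$ by a transposition of $a_j$ and $z_j$ in slot $u_j$, for each $j$, and by a cyclic shift of $z_1,\dots,z_d$ in slot $o$. Its sign is therefore $(-1)^d(-1)^{d-1}=-1$. Hence

$$\prod_j\alpha_j\beta_j=-q(q-1)^d\prod_j[a_j][z_j],$$

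and the claim follows. ∎

Let $\Gamma_1,\dots,\Gamma_M$ be the gadgets of all the groups. Their new coordinates are disjoint. By the claim and (4), the coefficient of $\prod_z[z]$, taken over all old and new coordinates, in $\exp(\sum_j\Gamma_j)$ is $\Phi$.

By interpolation, each of $\alpha_j,\beta_j,\zeta_j$ is a rational linear combination of the values of (5) at $x,y\in\{0,\dots,q\}$. This expresses $\sum_j\Gamma_j$ as $\sum_rc_r[v_r]$ with polynomially many rows, and so defines a simple system of value $\Phi$. The bags $H\cup\{z_1,z_j,z_{j+1}\}$, listed in order of $j$ for one group after another, form a path decomposition of width at most $|H|+2$. ∎

### 4.3 The Capacity of a Separator

The next lemma complements the dimension bound of Lemma 3.2.

**Lemma 4.5.** *For positive integers $b$ and $p$, there is an explicit set $\mathcal X(b,p)$ of at least $\Lambda(b,p)^{1/4}$ matrices in $\{0,\dots,p\}^{b\times b}$ such that the matrix*

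$$\bigl(\det(I+XY^\top)^{2p}\bigr)_{X,Y\in\mathcal X(b,p)}$$

*is positive definite.*

*Proof.* Let $g=\min\{b,p\}$ and $a=\lfloor p/g\rfloor$. Take all matrices with $X_{r,s}\in\{0,\dots,a\}$ when $0\le s-r<g$, and with $X_{r,s}=0$ otherwise.

There are at least $(a+1)^{gb/2}$ such matrices. If $p\le b$, this is $2^{pb/2}\ge e^{pb/4}\ge\Lambda(b,p)^{1/4}$. If $p>b$, the same bound follows from $(a+1)^2\ge1+p/b$.

Let $u(X)$ be the vector of all minors of $X$, including the empty one. By the Cauchy–Binet formula, $\det(I+XY^\top)=\langle u(X),u(Y)\rangle$. The matrix in the statement is thus the Gram matrix of the tensors $u(X)^{\otimes2p}$. It suffices to show that these are linearly independent.

Let $R^{(j)}$ denote a $b\times b$ matrix $R$ with its last $j$ rows and first $j$ columns removed. For $Y\in\mathcal X(b,p)$, define

$$F_Y(X)=\prod_{j=0}^{g-1}\ \prod_{\substack{r\in\mathbb Z\\1\le|r|\le a}}\det\bigl(rI+(X-Y)^{(j)}\bigr).$$

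Each of the $2ag\le2p$ factors is a linear function of $u(X)$, and so is the constant 1. Hence $F_Y(X)$ is a linear function of $u(X)^{\otimes2p}$.

Clearly $F_Y(Y)\ne0$. For $X\ne Y$ in $\mathcal X(b,p)$, let $j\ge0$ be least such that the $j$-th superdiagonal of $X-Y$ has a nonzero entry. Then $(X-Y)^{(j)}$ is triangular and has that entry on its diagonal. One of the factors therefore vanishes, so $F_Y(X)=0$. This proves independence. ∎

### 4.4 Proof of Theorem 4.1

Fix $\ell\ge4$ and put $C=3\ell^2$. Let $G$ be a simple graph on $[N]$. We first show that if

$$\Lambda(b,\mathbf p)\ge N^4,\tag{7}$$

then the $\ell$-cliques of $G$ can be counted with oracle calls to $\mathcal Z^{\mathbf p}$ at treewidth at most $Cb$.

**Step 1: A network that counts cliques.** Create a *site* for each pair $\{r,s\}\subseteq[\ell]$. For each $r$, connect the $\ell-1$ sites containing $r$ by a directed cycle, whose arcs we call *$r$-bonds*. Each site has two incoming and two outgoing bonds.

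For the site $\nu=\{r,s\}$, define a function $T_\nu:[N]^4\to\{0,1\}$ of the labels on its four bonds. It equals 1 exactly when both $r$-bonds carry one label $x$, both $s$-bonds carry one label $y$, and $xy$ is an edge of $G$. The sum of $\prod_\nu T_\nu$ over all labelings of the bonds is $\ell!$ times the number of $\ell$-cliques.

**Step 2: Bonds as determinants.** By (7) and Lemma 4.5, we can assign distinct tuples $(X^1_x,\dots,X^m_x)\in\prod_i\mathcal X(b,p_i)$ to the labels $x\in[N]$. Define

$$K_{x,y}=\prod_{i\in[m]}\det\bigl(I+X_x^i(X_y^i)^\top\bigr)^{2p_i}.$$

The matrix $K$ is a principal submatrix of a Kronecker product of positive definite matrices, so it is invertible. Obtain $T'_\nu$ from $T_\nu$ by applying $K^{-1}$ to each of its two outgoing indices.

Now give each bond $e$ two independent labels, $x_e$ at its tail and $y_e$ at its head. Since $K^{-1}K=I$, the sum from Step 1 equals

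$$\sum_{(x_e,y_e)_e}\ \prod_\nu T'_\nu(\text{the four labels at }\nu)\prod_eK_{x_e,y_e}.\tag{8}$$

**Step 3: A system with this value.** Let $H$ contain one coordinate for each site and $2b$ coordinates for each bond. For each site $\nu$ and each choice of its four labels, create a group whose weight is the corresponding value of $T'_\nu$. The group has the following $4b+1$ rows:

- the coordinate of $\nu$;
- for each outgoing bond with label $x$, $b$ rows on the coordinates of that bond, whose $i$-th components form the matrix $(I\ \ X^i_x)$;
- for each incoming bond with label $y$, $b$ rows on the coordinates of that bond, whose $i$-th components form the matrix $(-(X^i_y)^\top\ \ I)$.

Because of the site coordinates, $\Delta$ vanishes unless exactly one group is chosen at each site. In that case the determinants factor over the bonds. Since

$$\det\begin{pmatrix}I&X\\-Y^\top&I\end{pmatrix}=\det(I+XY^\top),$$

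we get $\Delta=\prod_eK_{x_e,y_e}$. So the value of the system is (8).

Lemmas 4.4 and 4.3 compute this value using positive definite queries of treewidth at most

$$|H|+3=\binom\ell2+2b\ell(\ell-1)+3\le Cb.$$

For fixed $\ell$, the reduction takes $O((Nbq)^{c_0})$ time, where $c_0$ is an absolute constant. In particular, $c_0$ does not depend on $\ell$.

**Step 4: Choice of parameters.** Given the schedule and $c$, use (E1) to choose $\ell$ such that $\ell$-cliques cannot be detected in $O(N^{(c_0+1)(c+1)+1})$ time. Choose $\rho$ with $\lambda(w+1)\le\rho\lambda(w)$ for all $w$, and put $\gamma=1/(16\rho C^2)$.

Given $G$, take the least $w\ge C$ with $\lambda(w)\ge16C^2\log N$. Let $\mathbf p=\mathbf p(w)$ and $b=\lfloor w/C\rfloor\ge w/(2C)$. Then (2) gives (7), and all queries have treewidth at most $w$.

For large $N$, the minimality of $w$ gives $\lambda(w)\le16\rho C^2\log N$, so $\Lambda(w,\mathbf p)^\gamma\le N$. By (1), $w\le\lambda(w)$, so $b$ and $q$ are polylogarithmic in $N$. The reduction therefore takes $O(N^{c_0+1})$ time, which also bounds the number and the size of the queries.

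An algorithm as in the theorem would now count $\ell$-cliques in $O(N^{(c_0+1)(c+1)+1})$ time. This contradicts the choice of $\ell$. ∎

## 5 Extension to Fractional Exponents

Lemma 3.2 needs an integer exponent. For a fractional exponent, we replace exact compression by sampling.

**Theorem 5.1.** *Let $A\in\mathbb Q^{n\times n}$ be a P$_0$-matrix, given with a layout of width at most $k$. Let $p\ge1$ and $\epsilon\in(0,1)$ be rational. In $(\Lambda(k,p)|\mathcal I|/\epsilon)^{O(1)}$ time, a randomized algorithm can*

- *estimate $\mathcal Z^p(A)$ within a factor $1\pm\epsilon$ with probability at least $3/4$;*
- *sample from a distribution within total variation distance $\epsilon$ of the E-DPP.*

Put $g(S)=\det(A_{S,S})^p$ and $\theta=p/\lceil p\rceil\in(1/2,1]$. At a node $X$, Lemma 3.2 with exponent $\lceil p\rceil$ gives

$$g(S\cup T)=|\langle\phi(S),y_T\rangle|^\theta.$$

The dimension of $\phi$ is at most $D\triangleq\lfloor\Lambda(k,\lceil p\rceil)^3\rfloor\le\Lambda(k,p)^6$. We first bound the share of a table that any one entry can contribute.

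**Lemma 5.2.** *Let $c$ be a positive rational function on a family $\mathcal R\subseteq2^X$ on which $\phi\ne0$. In time polynomial in the size of $c$ and of the vectors $\phi(S)$, we can compute positive numbers $\sigma(S)$ with sum at most $8D(n+1)$ such that*

$$c(S)g(S\cup T)\le\sigma(S)\sum_{S'\in\mathcal R}c(S')g(S'\cup T)\qquad\text{for all }S\in\mathcal R,\ T\subseteq\bar X.$$

*Proof.* Choose powers of two $\tau_S$ with $\tau_S^\theta\le c(S)\le4\tau_S^\theta$, and put $v_S=\tau_S\phi(S)$.

Every finite family of rational vectors contains a basis of its span in which all members have coordinates in $[-2,2]$. To find one, start from any basis in the family, and swap in a vector whenever it has a coordinate of larger absolute value. Each swap at least doubles the volume of the basis, so the number of swaps is polynomial in the bit length.

Choose such a basis $\mathcal B_1$ for $(v_S)_{S\in\mathcal R}$, remove it, and repeat to obtain $\mathcal B_2,\mathcal B_3,\dots$. Let $S\in\mathcal B_t$ and $j\le t$. The subadditivity of $x\mapsto x^\theta$ gives

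$$c(S)g(S\cup T)\le4|\langle v_S,y_T\rangle|^\theta\le8\sum_{S'\in\mathcal B_j}|\langle v_{S'},y_T\rangle|^\theta\le8\sum_{S'\in\mathcal B_j}c(S')g(S'\cup T).$$

Averaging over $j\le t$ shows that $\sigma(S)=8/t$ works. There are at most $2^n$ layers, each of size at most $D$, which gives the bound on the sum. ∎

*Proof of Theorem 5.1.* Run the algorithm of Section 3, replacing the compression step as follows.

1. Discard all sets with $\phi(S)=0$, which contribute nothing. If no set remains, stop with estimate 0 and sample $\emptyset$.
2. Compute $\sigma$ by Lemma 5.2. Put $\Sigma=\sum_S\sigma(S)$ and $\pi=\sigma/\Sigma$.
3. Draw $L=\lceil512Dn(n+1)/\epsilon^2\rceil$ independent samples from $\pi$. If $S$ is drawn $L_S$ times, multiply $c(S)$ by $L_S/(L\pi(S))$.

Supports have size at most $L^2$, and each weight is a product of at most $n$ of these multipliers. This gives the time bound.

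At any stage, the nodes whose tables have not yet been merged partition $[n]$. Over these nodes $X$, define

$$\widehat Z=\sum_{S\subseteq[n]}g(S)\prod_Xc_X(S\cap X).$$

Initially $\widehat Z$ equals $Z\triangleq\mathcal Z^p(A)$. Merging and discarding leave every summand unchanged, and sampling preserves the expectation of every summand.

Consider one sampling step at $X$, conditioned on the past. Let $z_S$ be the part of $\widehat Z$ that comes from the entry $S\subseteq X$. All weights are nonnegative, so Lemma 5.2 gives $z_S\le\sigma(S)\widehat Z$. The new value of $\widehat Z$ thus has variance at most

$$\frac1L\sum_S\frac{z_S^2}{\pi(S)}\le\frac{\Sigma}{L}\widehat Z^2\le\frac{\epsilon^2}{64n}\widehat Z^2.$$

At the end, therefore, $\mathbb E\widehat Z=Z$ and $\operatorname{Var}\widehat Z\le(e^{\epsilon^2/64}-1)Z^2\le\epsilon^2Z^2/32$. By Chebyshev's inequality, $|\widehat Z-Z|\le\epsilon Z/2$ with probability at least $7/8$.

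To sample, choose $S$ from the root table with probability $\widehat\mu(S)=c(S)g(S)/\widehat Z$. We have $\|\widehat\mu-cg/Z\|_1=|1-\widehat Z/Z|$. This identity also holds after an early stop, where $c=0$ and $\widehat\mu$ is a point mass. Since $\mathbb E[cg]=g$, the output distribution is within $\ell_1$ distance $\mathbb E|1-\widehat Z/Z|\le\epsilon/4$ of $g/Z$.

Finally, the fractional powers and the random choices can be implemented with exponentially small error, which both estimates can absorb. ∎

## 6 Limits of Approximation and MAP Inference

At fixed width, Theorem 3.1 computes $\mathcal Z^p$ in time polynomial in $p$, with degree $O(w^2)$. We now show that this degree is needed even for a rough estimate, and even for a rough solution to *MAP inference*, the problem of maximizing $\det(A_{S,S})$.

**Theorem 6.1.** *Assume ETH. There is $\gamma>0$ such that, for every sufficiently large fixed $w$, neither of the following is possible for positive definite matrices of treewidth at most $w$:*

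1. *given $A$ and a positive integer $p$, to approximate $\mathcal Z^p(A)$ within a factor of 2 in $O((p|\mathcal I|)^{\gamma w^2})$ time;*
2. *to approximate unconstrained MAP inference within a factor of $2^{\sqrt n}$ in $O(|\mathcal I|^{\gamma w^2})$ time.*

We first spread a formula evenly over the entries of a small matrix, in such a way that each unknown acts with rank at most one.

**Lemma 6.2.** *Fix $b$. From a formula as in (E2), we can construct in polynomial time vectors $u_i,v_i\in\mathbb Z^b$ for $i\in[N]$, where $N\le8M$, and a matrix $T\in\mathbb Z^{b\times b}$, such that:*

- *all entries have absolute value at most $7^L$, where $L=O(M/b^2+b^3)$;*
- *the formula is satisfiable if and only if $\sum_iy_iu_iv_i^\top=T$ for some $y\in\{\pm1\}^N$.*

*Proof.* Distribute the variables evenly among $b$ columns. Each column then accounts for $O(M/b+1)$ occurrences. The *type* of a clause is the triple of columns of its variables. Distribute the clauses of each type evenly among $b$ rows. Place each occurrence in the cell given by the row of its clause and the column of its variable. There are $b^3$ types, so each cell receives $O(M/b^2+b^3)$ occurrences.

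Introduce $\pm1$-valued unknowns $y_x$ for each variable $x$, and $l_{C,1},l_{C,2},l_{C,3},s_C,s'_C$ for each clause $C$. Impose two kinds of equations.

- If the $j$-th literal of $C$ is $x$ or $\neg x$, impose $l_{C,j}-y_x=0$ or $l_{C,j}+y_x=0$, respectively. Place this equation in the cell of that occurrence.
- Impose $l_{C,1}+l_{C,2}+l_{C,3}+s_C+s'_C=1$. Place this equation in the cell of the first occurrence in $C$.

The second equation can be solved for $s_C,s'_C$ exactly when some $l_{C,j}$ is $+1$. So the equations are solvable exactly when the formula is satisfiable.

Combine the equations in each cell into one, using the multipliers $1,7,7^2,\dots$. Every residual is an integer of absolute value at most 6, so the combined equation is equivalent to its constituents. The $b^2$ combined equations form one matrix equation, whose right-hand side we call $T$.

The coefficient matrix of $y_x$ is supported on one column, and that of every other unknown is supported on one row. Each is therefore of the form $u_iv_i^\top$, with entries bounded as stated. ∎

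*Proof of Theorem 6.1.* Apply Lemma 6.2 with $b=\lfloor(w-1)/2\rfloor$. The kernel has $2b$ *central* items and $N$ pairs of items $(i,\pm1)$, so $n=2b+2N$. Let $W$ be the $2N\times2b$ matrix whose row $(i,y)$ is $(u_i^\top,yv_i^\top)$, and put

$$Q=\begin{pmatrix}\sum_iu_iu_i^\top&T\\T^\top&\sum_iv_iv_i^\top\end{pmatrix},\qquad P=\begin{pmatrix}2&7/4\\7/4&2\end{pmatrix},\qquad\eta=\frac1{40n^27^L}.$$

Define

$$A_0=2I_{2b}\oplus P^{\oplus N},\qquad A=A_0+\begin{pmatrix}\eta^2Q/2&\eta W^\top\\\eta W&0\end{pmatrix}.$$

Removing the central items leaves disjoint edges, so $A$ has treewidth at most $2b+1\le w$. Every entry of $A-A_0$ has absolute value at most $1/(40n^2)$, and $A_0\succeq I/4$. Hence

$$0\prec A\preceq\Bigl(1+\frac1{10n}\Bigr)A_0.$$

Put $\Theta=2^{2b+N}$. Call $S$ *regular* if it contains all central items and exactly one item $(i,y_i)$ of each pair. The principal minors of $P$ are $1,2,2,15/16$. So an irregular set has determinant at most $\Theta/2$ in $A_0$, and at most $e^{1/10}\Theta/2<0.6\,\Theta$ in $A$.

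For a regular set, let $R=\sum_iy_iu_iv_i^\top-T$, with singular values $\sigma_1,\dots,\sigma_b$. Eliminating the noncentral items gives

$$\det(A_{S,S})=2^N\det\left(2I-\frac{\eta^2}{2}\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}\right)=\Theta\prod_{j\in[b]}\Bigl(1-\frac{\eta^4\sigma_j^2}{16}\Bigr).$$

All factors are positive, because the Schur complement is positive definite. A nonzero integer matrix has a singular value at least 1. Thus, with $\xi=\eta^4/16$, the largest principal minor equals $\Theta$ if the formula is satisfiable, and is at most $(1-\xi)\Theta$ otherwise.

For the first statement, take $p=\lceil(n+2)/\xi\rceil$. In the satisfiable case, $\mathcal Z^p(A)\ge\Theta^p$. Otherwise, $\mathcal Z^p(A)\le2^ne^{-\xi p}\Theta^p<\Theta^p/4$.

For the second statement, take the direct sum of $t=\lceil n/\xi^2\rceil$ copies of $A$. It has order $nt$ and the same treewidth. Its optima in the two cases differ by a factor of at least $e^{\xi t}>2^{\sqrt{nt}}$.

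For fixed $w$ and large $M$, the product $p|\mathcal I|$, the size of the direct sum, and the time of both reductions are all at most $2^{C'M/w^2}$, where $C'$ is an absolute constant. With $\gamma=\delta/C'$ and $w^2\ge C'/\delta$, either algorithm would contradict (E2). ∎

The matching upper bound for MAP inference follows directly from Theorem 3.1.

**Corollary 6.3.** *Given a P$_0$-matrix with a layout of width at most $k$, and a positive integer $p$, we can approximate MAP inference within a factor of $2^{n/p}$ in deterministic $\Lambda(k,p)^{O(1)}|\mathcal I|^{O(1)}$ time. A size constraint is allowed. In particular, for $\epsilon\in(0,1/2)$, the factor $1+\epsilon$ takes $(n/\epsilon)^{O(k^2)}|\mathcal I|^{O(1)}$ time.*

*Proof.* If the sum of $\det(A_{S,S})^p$ over the feasible sets is zero, every feasible set is optimal. Otherwise, force or forbid the items one at a time, using Theorem 3.1 to keep the branch with the larger sum. Each step keeps at least half of the sum, so the final set satisfies $\det(A_{S,S})^p\ge2^{-n}\mathrm{OPT}^p$. For the last statement, take $p=\lceil n/\epsilon\rceil$. ∎

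## 7 Concluding Remarks and Open Questions

Under ETH, the cost of exactly normalizing a product of at least two DPPs of treewidth $w$ is $\prod_i(1+p_i/w)^{\Theta(w^2)}$, in the sense of Theorems 3.1 and 4.1. Repetition starts to help when the multiplicity of a kernel exceeds the width. We leave three questions open.

- **Q1.** What does approximation cost for $2<p\le w$? Theorem 6.1 concerns large $p$, while $p=2$ is approximable at every width for positive semi-definite kernels [CL26].
- **Q2.** Can Theorem 5.1 be derandomized, or extended to several kernels with unrelated fractional exponents, at the same cost?
- **Q3.** What is the optimal constant in the exponent under the Strong Exponential Time Hypothesis, already for $\mathcal Z^2$?
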